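## The Realization of Concave-Convex Functions as Limit Values of Repeated Games with Incomplete Information

Claude

*Autonomous unpublished manuscript*

*Abstract:* The value of a finitely repeated zero-sum game with independent incomplete information on both sides is concave-convex and piecewise bilinear in the priors. This paper asks which functions arise in the limit, when each player may also receive a uniformly distributed private signal that affects the payoffs. Every Lipschitz concave-convex function computable to $N$ binary places in $O(2^{N/32})$ steps is then exactly the limit value of a finite game with rational payoffs. Conversely, the limit value of such a game is Lipschitz, concave-convex and computable in $2^{O(N)}$ steps. With the same kind of signals and real payoffs, the values of infinitely repeated games are exactly the Lipschitz concave-convex functions that are semi-algebraic.

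### 1. Introduction

We consider the following repeated games.

Finite sets of types $R,S$ and of actions $I,J$ are given, with an $I\times J$ matrix $A^{rs}$ for each pair of types. The game is *rational* if all entries are rational. Let $P,Q$ be the simplexes over $R,S$. The types are drawn independently according to $p\in P$ and $q\in Q$. Player 1, who maximizes, learns $r$, and player 2 learns $s$. They play $A^{rs}$ for $n$ stages, observing the actions but not the payoffs.

Let $v_n(p,q)$ be the value for the mean payoff, and let $u(p,q)=\operatorname{val}\sum p^rq^sA^{rs}$ be the value of the average game. *Mertens/Zamir* [1971–1972] proved that $v_n$ converges uniformly, with error $O(n^{-1/2})$, to a function $v$ satisfying

$$v=\operatorname{Cav}_p\min(u,v),\qquad v=\operatorname{Vex}_q\max(u,v).\tag{1}$$

This limit value is Lipschitz and concave-convex, that is, concave in $p$ and convex in $q$.

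*Ponssard/Sorin* [1980] showed that every $v_n$ is also piecewise bilinear, and noted that $v$ need not be. Since $u$ is semi-algebraic, one may expect some weaker form of this structure to survive. Examples show that $v$ need not be semi-algebraic [*Mertens/Zamir*, 1971–1972] and may be transcendental for rational data [*Mertens/Zamir*, 1981]. They leave open how large the class of limit values is. The closest inverse theorem that we know concerns the average game: with one parameter, the functions $u$ are the continuous piecewise rational ones [*Ashkenazi-Golan/Solan/Zseleva*, 2019].

Call *game with auxiliary signals* a game as above with type sets $R\times R'$ and $S\times S'$, where $R',S'$ are finite. It *realizes* a function $F$ on $P\times Q$ if

$$F(p,q)=v(p\otimes e,\;q\otimes e')\qquad\forall p,\ \forall q,$$

where $e,e'$ are uniform on $R',S'$. Thus each player privately throws a fair die, on which the payoffs may depend.

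We prove that every Lipschitz concave-convex function computable in polynomial time, or even to $N$ places in $O(2^{N/32})$ steps, is realized by a rational game. A single game gives exact equality at all priors. The same conditions are necessary if the constant $1/32$ is allowed to depend on the game; this gap in the exponent is not closed here. In particular, $\pi$ and Euler's constant are limit values of rational games.

Sections 2 and 3 construct the games, and section 4 proves the theorem. Section 5 gives applications, including an exact characterization for the infinitely repeated game. Section 6 gives an example.

Several ideas are borrowed. The use of a belief and a vector payoff as state variables is suggested in *Ponssard/Sorin* [1980, section 4.1] and underlies the dual game of *De Meyer* [1996]. Unending alternate revelation appears in *Aumann/Hart* [1986]. The verification of a computation by two opponents is due to *Chandra/Kozen/Stockmeyer* [1981], and the storage of words in real coordinates is standard [see *Moore*, 1991].

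### 2. The Formulation by Plans

We write $|\cdot|$ for the Euclidean norm. A semi-algebraic set is *rational* if it is defined by polynomials with rational coefficients.

Suppose $f,f'$ are values of matrices depending on a parameter. Then so are the positive multiples of $f$, $-f$ (exchange the players), $f+f'$ (play both games) and $\max(f,f')$ (player 1 also chooses which game counts). The new entries are linear combinations of the old ones.

*Lemma 1:* Let $\mathcal K\subset\mathbf R^d$ be nonempty, compact and semi-algebraic. There are a Euclidean space $W$, a compact set $Z\subset W\setminus\{0\}$, a linear map $T$ with $T(Z)=\mathcal K$, and a matrix with entries linear on $W$ whose value $f$ satisfies

$$f=0\ \text{ on }\mathbf R_+Z,\qquad f(w)\ge\operatorname{dist}(w,\mathbf R_+Z)\quad\forall w\in W.$$

If $\mathcal K$ is rational, $T$ and the matrix can be taken with rational coefficients.

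*Proof:* Call a polynomial system $g=0$ *regular* if its real solution set is compact and, near each of its points, is a manifold whose codimension is the rank of the Jacobian there. For a nonempty solution set, the implicit function theorem and compactness give

$$\operatorname{dist}(z,\{g=0\})\le C|g(z)|\quad\text{on bounded sets.}\tag{2}$$

We first show that $\mathcal K$ is a projection of such a solution set.

The set $\mathcal K$ is a finite union of sets defined by weak polynomial inequalities [*Bochnak/Coste/Roy*, 1998, Theorem 2.7.2]. In the rational case their coefficients can be taken real algebraic. Each coefficient can then be replaced by an unknown, subject to its minimal polynomial and to a rational isolating interval. Replacing each inequality $g\ge0$ by $g=\omega^2$, with a new unknown $\omega$, we write $\mathcal K$ as a finite union of projections of compact sets $V(\mathbf R)$. Here $V$ is an irreducible affine variety, over $\mathbf Q$ in the rational case and over $\mathbf R$ otherwise.

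By *Hironaka* [1964, Main Theorem I], there is a smooth closed subvariety of some $V\times\mathbf P^m$, over the same field, whose projection to $V$ is an isomorphism above the smooth locus of $V$. Take generators of its ideal, homogeneous in the projective coordinates $\zeta$, and add the equation $|\zeta|^2=1$. This system is regular. Its solutions project into $V(\mathbf R)$ and cover the smooth real points. Repeat with the components of the singular locus, whose dimension is smaller. Finally, merge the finitely many systems by placing them at different integer values of a new coordinate.

After an affine change of variables, $\mathcal K$ is therefore an affine image of the solution set $Z_0\subset[0,1]^n$ of a regular system $g=0$. Give $W$ a coordinate $w_\alpha$ for each monomial $z^\alpha$ of degree at most that of $g$, including $w_0$ for the constant monomial. Put $Z=\{(z^\alpha)_\alpha:z\in Z_0\}$. The affine map and $g$ become linear maps $T$ and $\hat g$ on $W$. Define

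$$f_1(w)=\|\hat g(w)\|_1+\sum_{\alpha,\beta}\left|\operatorname{val}\begin{pmatrix}w_\alpha&-w_{\alpha+\beta}\\-w_0&w_\beta\end{pmatrix}\right|,$$

where the sum is over the pairs for which $w_{\alpha+\beta}$ is defined.

Let $\mathcal C=\{w:0\le w_\alpha\le w_0\ \forall\alpha\}$. If $w\in\mathcal C$ and $w_0=1$, the $2\times2$ game above has value

$$\frac{w_\alpha w_\beta-w_{\alpha+\beta}}{1+w_\alpha+w_\beta+w_{\alpha+\beta}}.$$

Hence $f_1=0$ on $Z$. Moreover, if $z$ collects the coordinates of degree one of such a $w$, induction on the degree gives $|w-(z^\alpha)_\alpha|=O(f_1(w))$. So $|g(z)|=O(f_1(w))$. By (2) and homogeneity, $\operatorname{dist}(w,\mathbf R_+Z)=O(f_1(w))$ on $\mathcal C$.

The function $f_2(w)=\sum_\alpha[\max(0,-w_\alpha)+\max(0,w_\alpha-w_0)]$ vanishes on $\mathcal C$ and bounds the distance to $\mathcal C$. Since $f_1$ is Lipschitz, a large integer multiple of $f_1+f_2$ is as required. ∎

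Now let $X,Y$ be Euclidean spaces containing $\mathbf R^R,\mathbf R^S$ as coordinate subspaces, and fix $k\ge1$.

A *claim* of player 1 is a vector $(x;\lambda_1,\dots,\lambda_k)$, with $x\in X$ and the $\lambda_l$ linear forms on $Y$. It may be read as a request that the average game be worth at least $\min_l\lambda_l$ at the belief described by $x$. A claim of player 2 is $(y;\mu_1,\dots,\mu_k)$, with $y\in Y$ and the $\mu_l$ linear forms on $X$. Shorter lists are completed by repetition. Two claims are *compatible* if

$$\min_l\lambda_l(y)\le\max_l\mu_l(x).$$

This relation is closed, and it is preserved when either claim is multiplied by a nonnegative number.

A *plan* of player 1 from $p\in P$ is a rooted tree whose root has depth 1. Each node $h$ carries a point $x_h\in X$, a linear form $\lambda_h$ on $Y$, and two claims:

- a *rest claim* $(x_h;\lambda_{h,1},\dots,\lambda_{h,k})$;
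- an *exit claim* $(x_{h^-}-x_h;\lambda_h^*)$, where $h^-$ is the parent of $h$, and $x_{h^-}=p$ if $h$ is the root.

We require two conditions.

(P1) For all $h$ and $y\in Y$, either $\lambda_h(y)\le\min_l\lambda_{h,l}(y)$, or some child $h'$ satisfies $\lambda_h(y)\le\lambda_{h'}(y)+\lambda^*_{h'}(y)$.

(P2) At depth $t$, the form $\lambda_h$ and both claims have norm at most $Ct^{-2}$.

The plan *promises* the form $\lambda_h+\lambda_h^*$, where $h$ is the root. Plans of player 2 from $q\in Q$ are defined in the same way, with max for min and with the inequalities in (P1) reversed.

*Lemma 2:* Let a family of plans be given for each player, with a common constant $C$. Let $\mathcal A$ be a nonempty bounded semi-algebraic set of claims of player 1. Assume that:

- $\mathcal A$ contains $t^2$ times each claim at depth $t$ in the plans of player 1;
- every element of $\mathcal A$ is compatible with every claim in the plans of player 2.

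Then there is a game with auxiliary signals such that

$$v(p\otimes e,q\otimes e')\ge\lambda(q)\quad\forall q,\quad\text{if one of the plans from }p\text{ promises }\lambda,$$

$$v(p\otimes e,q\otimes e')\le\mu(p)\quad\forall p,\quad\text{if one of the plans from }q\text{ promises }\mu.$$

The game is rational if $\mathcal A$ is. If $k=1$, its function $u$ is convex in the second variable.

*Proof:* Apply Lemma 1 to the closure of $\mathcal A$. Write $T(w)=(x^w;\lambda^w_1,\dots,\lambda^w_k)$ and put

$$U(x,w;y)=\min_l\lambda_l^w(y)-M\big(\|x-x^w\|_1+f(w)\big).$$

For $w\in\mathbf R_+Z$ we have

$$U(x^w,w;y)=\min_l\lambda_l^w(y)\qquad\forall y.\tag{3}$$

Let $(y;\mu_1,\dots,\mu_k)$ have norm at most $4C$ and be compatible with all of $\mathcal A$. Given $w$, let $\bar w$ be a nearest point of $\mathbf R_+Z$. Then $T(\bar w)$ is compatible with this claim, and $|w-\bar w|\le f(w)$. So a large integer $M$, depending only on $C$ and $T$, ensures

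$$U(x,w;y)\le\max_l\mu_l(x)\qquad\forall x,\ \forall w.\tag{4}$$

*The game.* Let $o_1,\dots,o_\nu$ be the coordinate basis of $X\times W\times W$, and let $R'=\{\pm1,\dots,\pm\nu\}$. For a large integer $\Lambda$, let $\Theta$ be the linear map sending the type $(r,\pm n)$ to $\mathbf 1_r\pm\Lambda o_n$, where $\mathbf 1_r$ is the $r$-th vertex of $P\subset X$. Define $S'$ and $\Theta':\mathbf R^{S\times S'}\to Y$ in the same way. For probabilities $\tilde p,\tilde q$ on the enlarged type sets, put

$$u(\tilde p,\tilde q)=\max\{U(x,w;y),\,U(x,w';y)\},\qquad(x,w,w')=\Theta\tilde p,\quad y=\Theta'\tilde q.$$

This is the value of a matrix whose entries are affine in each of $\tilde p,\tilde q$. Evaluating that matrix at the pairs of vertices gives payoff matrices whose average game has value $u$. The last two assertions of the lemma are now clear.

Extend $u$ and $v$ to nonnegative vectors by positive homogeneity in each variable. Then $v$ is superadditive in the first variable and subadditive in the second.

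*The beliefs along a plan.* Fix a plan from $p$. For $z\in X\times W\times W$ and $m>0$, let $[z,m]$ be the vector whose coordinate at $(r,\pm n)$ is

$$p^r\left(\frac m{2\nu}\pm\frac{(z-mp)_n}{2\Lambda}\right).$$

It is linear in $(z,m)$, has total mass $m$, and has image $z$ under $\Theta$. It is nonnegative if $|z-mp|\le m\Lambda/\nu$. Also $[p,1]=p\otimes e$.

For $h$ at depth $t$, choose $w_h,w_h^*\in t^{-2}Z$ that $T$ maps to its rest and exit claims. Put

$$\tilde p_h=\Big[\Big(x_h,\;w_h,\;-\sum_{g\le h}w_g^*\Big),\ \frac{t+2}{2t+2}\Big],\qquad c_h=\tilde p_{h^-}-\tilde p_h.$$

The sum runs over the path from the root to $h$, and $\tilde p_{h^-}=p\otimes e$ at the root. The vector $\tilde p_h$ has bounded image and mass at least $1/2$. The vector $c_h$ has image $O(t^{-2})$ and mass $1/(2t(t+1))$. Thus one choice of $\Lambda$ makes all these vectors nonnegative, for all plans. The third component of $\Theta c_h$ is $w_h^*$. By (3), with $y=\Theta'\tilde q$,

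$$u(\tilde p_h,\tilde q)\ge\min_l\lambda_{h,l}(y),\qquad u(c_h,\tilde q)\ge\lambda_h^*(y).\tag{5}$$

For a plan of player 2 use the same masses, without the components in $W$. Each of his claims, divided by the corresponding mass, has norm at most $4C$. So (4) gives the counterparts of (5), with max for min and reversed inequalities.

*The bounds on $v$.* Fix $\tilde p$ and a linear form $\lambda$ in $\tilde q$. Let $D$ be the maximum of $\lambda-\max(u,v)$ on the simplex. By (1), $\lambda-D\le v$. At a maximizer, therefore, $\max(u,v)=\lambda-D\le v$. This shows that

$$\lambda-v(\tilde p,\cdot)\ \text{ attains its maximum at a point where }u\le v.\tag{6}$$

In particular, $\lambda\le u(\tilde p,\cdot)$ implies $\lambda\le v(\tilde p,\cdot)$. Hence (5) and superadditivity give

$$v(\tilde p_{h^-},\tilde q)\ge v(\tilde p_h,\tilde q)+\lambda_h^*(\Theta'\tilde q).\tag{7}$$

Let $D_h=\max_{\tilde q}[\lambda_h(\Theta'\tilde q)-v(\tilde p_h,\tilde q)]$. Take a maximizer as in (6), with image $y$ under $\Theta'$. By (5) and (P2),

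$$D_h\le\lambda_h(y)-\min_l\lambda_{h,l}(y)=O(t^{-2}).$$

If $D_h>0$, the second alternative of (P1) holds at $y$, and (7) gives a child with $D_{h'}\ge D_h$. Repeating this contradicts the bound $O(t^{-2})$. So $D_h\le0$ for all $h$, and (7) at the root gives the lower bound. The upper bound follows in the same way from the other equation in (1). ∎

Only $\mathcal A$ has to be semi-algebraic. The plans are not written into the payoffs, so they may depend on much more complicated data.

### 3. Dialogues

Suppose that in each of infinitely many rounds the players simultaneously announce letters $i,j$ of a finite alphabet $L$. A *script* of player 1 assigns a letter $i_h$ and a vector $a_h\in\mathbf R^d$ to each finite word $h$ of past letters of his opponent. Its *step* at $h$ is $(i_h,a_h,(a_{hj})_{j\in L})$. A script of player 2 has steps $(j_g,b_g,(b_{gi})_{i\in L})$. We write $|h|$ for the length of $h$.

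A step $(i,a,(a_l)_l)$ of player 1 and a step $(j,b,(b_l)_l)$ of player 2 are *concordant* if

$$a_j\cdot b_i\le a\cdot b.$$

*Lemma 3:* Let $K_1\subset P\times[0,1]^S$ and $K_2\subset Q\times[0,1]^R$. Let a script of player 1 be given for each $(p,\eta)\in K_1$, and a script of player 2 for each $(q,\xi)\in K_2$. Assume:

(i) There is a rational affine map $a^0$ such that $a_\emptyset=a^0(p,\eta)$. The vector $b_\emptyset$ of $(q,\xi)$ satisfies $a^0(p,\eta)\cdot b_\emptyset=\xi\cdot p-\eta\cdot q$ on all of $P\times[0,1]^S$.

(ii) $|a_h|$ and $|b_h|$ are at most $C(1+|h|)^{-5}$, for a common integer $C$.

(iii) A rational semi-algebraic set $\mathcal S$ contains all steps of player 1, and each of its elements is concordant with all steps of player 2.

Then some rational game with auxiliary signals satisfies

$$v(p\otimes e,q\otimes e')\ge\eta\cdot q\quad\forall(p,\eta)\in K_1,\ \forall q,$$

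$$v(p\otimes e,q\otimes e')\le\xi\cdot p\quad\forall(q,\xi)\in K_2,\ \forall p.$$

*Proof:* A *position* of player 1 is any $\sigma=(t,\varepsilon,i,a)$ with $t\ge1$ real, $\varepsilon\in\{0,1\}$, $i\in L$ and $|a|\le Ct^{-5}$. A word $h$ in one of his scripts gives the position $(|h|+1,\ |h|\bmod2,\ i_{h^-},\ a_h)$. Here $h^-$ is $h$ without its last letter, and a fixed letter replaces $i_{h^-}$ when $h=\emptyset$. A position $\tau$ of player 2 is a word $g$ in one of his scripts, and we put $t'=|g|+1$.

For a pair $(\sigma,\tau)$ define the turn, the due letter and a number $H$ as follows.

- If $\varepsilon\equiv|g|\pmod2$, it is the turn of player 1, the letter $j_g$ is due, and $H(\sigma,\tau)=tt'\,a\cdot b_g$.
- Otherwise it is the turn of player 2, the letter $i$ of $\sigma$ is due, and $H(\sigma,\tau)=tt'\,a\cdot b_{gi}$.

In both cases $|H|\le C^2(tt')^{-4}$. For $l\in L$, let $\chi^1_l$ be 0 if it is the turn of player 1 and $l$ is due, and 1 otherwise. Define $\chi^2_l$ similarly. For integers $B,B'$ put

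$$\Phi_l=H/t+B(tt')^{-4}\chi^1_l+B'(tt')^{-3}\,\mathbf 1\{\text{turn of }2\},$$

$$\Psi_l=H/t'+B(tt')^{-4}\chi^2_l+B'(tt')^{-3}\,\mathbf 1\{\text{turn of }1\}.$$

A *$j$-move* of player 1 is a pair of positions $\sigma=(t,\varepsilon,i_0,a)$ and $\sigma^+=(t+1,1-\varepsilon,i,a_j)$, where $(i,a,(a_l)_l)\in\mathcal S$. An *$l$-move* of player 2 goes from $\tau=g$ to $\tau^+=gl$. Every move changes the turn. We choose $B,B'$ so that, for all moves and positions,

$$H(\sigma,\tau)-H(\sigma^+,\tau)+\Phi_j(\sigma,\tau)\ge0,\tag{8}$$

$$H(\sigma,\tau)-H(\sigma,\tau^+)+\Psi_l(\sigma,\tau)\ge0,\tag{9}$$

$$\begin{aligned}&H(\sigma,\tau)-H(\sigma^+,\tau)-H(\sigma,\tau^+)+H(\sigma^+,\tau^+)\\&\quad+\Phi_j(\sigma,\tau)-\Phi_j(\sigma,\tau^+)+\Psi_l(\sigma,\tau)-\Psi_l(\sigma^+,\tau)\ge0.\end{aligned}\tag{10}$$

If $\chi_j^1=0$, the left side of (8) is $(t+1)t'(a\cdot b_g-a_j\cdot b_{gi})$, which is nonnegative by (iii). If $\chi_l^2=0$, the left side of (9) is zero. In all other cases $B=3C^2$ suffices for (8) and (9).

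In (10), according to the turn, the terms containing $B'$ add up to

$$B't^{-3}\big(t'^{-3}-(t'+1)^{-3}\big)\quad\text{or}\quad B't'^{-3}\big(t^{-3}-(t+1)^{-3}\big).$$

Both are at least $B'(tt')^{-4}/2$. The other terms are $O((tt')^{-4})$, independently of $B'$. So (10) holds for large $B'$.

We now express these quantities by linear forms. Let $X$ be the sum of $\mathbf R^R$ and of one block for each element of $\{0,1\}\times L$. Form $Y$ from $\mathbf R^S$ in the same way. Represent the positions by

$$x_\sigma=(ta,\ t^{-4},\ t^{-3})\quad\text{in the block }(\varepsilon,i),$$

$$y_\tau=\big(t'b_g,\ (t'b_{gl})_l,\ t'^{-4},\ t'^{-3}\big)\quad\text{in the block }(|g|\bmod2,\ j_g),$$

with zeros elsewhere. The formula for $H$ is a bilinear form in $(x_\sigma,y_\tau)$, which we extend by zero on $\mathbf R^R$ and $\mathbf R^S$. The formulas for $\Phi_l(\sigma,\cdot)$ and $\Psi_l(\cdot,\tau)$ are linear forms on the blocks, of norms $O(t^{-3})$ and $O(t'^{-3})$. Extend them linearly by

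$$\Phi_l(\sigma,q)=B''t^{-3}\quad(q\in Q),\qquad\Psi_l(p,\tau)=B''t'^{-3}\quad(p\in P).$$

Take the integer $B''$ so large that always

$$\Phi_l(\sigma,q)\ge\Phi_l(\sigma,\tau),\qquad\Psi_l(p,\tau)\ge\Psi_l(\sigma,\tau).\tag{11}$$

Regard $\eta$ and $\xi$ as linear forms vanishing on the blocks. Let $\sigma_1$ be the initial position with vector $a^0(p,\eta)$, and let $\tau_1$ be the initial position of the script of $(q,\xi)$. Consider the following claims.

| | player 1 | player 2 |
|---|---|---|
| rest | $\big(x_\sigma;\ 0,\ (t\Phi_l(\sigma,\cdot))_l\big)$ | $\big(y_\tau;\ H(\cdot,\tau),\ (H(\cdot,\tau)-t'\Psi_l(\cdot,\tau))_l\big)$ |
| move | $\big(x_\sigma-x_{\sigma^+};\ -\Phi_j(\sigma,\cdot)\big)$ | $\big(y_\tau-y_{\tau^+};\ H(\cdot,\tau)-H(\cdot,\tau^+)+\Psi_l(\cdot,\tau)\big)$ |
| start | $\big(p-x_{\sigma_1};\ \eta-H(\sigma_1,\cdot)\big)$ | $\big(q-y_{\tau_1};\ \xi\big)$ |

Every claim of player 1 is compatible with every claim of player 2. Indeed, one form can be selected from each claim so that $\mu(x)-\lambda(y)$ is zero, or is nonnegative by the inequality shown below. Rows refer to player 1.

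| | rest | move | start |
|---|---|---|---|
| rest | 0 | (9) | 0 |
| move | (8) | (10) | (11) |
| start | 0 | (11) | 0, by (i) |

From a rest claim we select its first form, except when both claims are rest claims. In that case let $l$ be the due letter. On the turn of player 1, select $t\Phi_l$ and $H$, which are equal at $(\sigma,\tau)$. On the turn of player 2, select $0$ and $H-t'\Psi_l$, which are again equal there.

Each script now gives a plan on the tree of words, with $\lambda_h=0$ for player 1 and $\mu_g=H(\cdot,\tau)$ for player 2. The exit claim is the start claim at the root, and elsewhere it is the claim of the move from the parent. Condition (P2) follows from the norm estimates above. For (P1), if all $\Phi_l(\sigma,y)$ are nonnegative the first alternative holds. If $\Phi_l(\sigma,y)<0$, the second holds at the child $hl$. The same argument applies to player 2 with $\Psi_l$. The promised forms equal $\eta\cdot q$ on $Q$ and $\xi\cdot p$ on $P$.

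Let $\mathcal A$ consist of all rest claims of player 1 multiplied by $t^2$, all his move claims multiplied by $(t+1)^2$, and his start claims for all $(p,\eta)\in P\times[0,1]^S$. This set is bounded, semi-algebraic and rational. Lemma 2 gives the result. ∎

The next lemma lets a dialogue check a computation. Let $D_1,D_2$ be finite sets of digits. A *protocol* consists of an alphabet $L$, rational polyhedra $\Pi_i$ in a Euclidean space, and rational affine maps $G_{ij}$ of that space which do not increase distances.

A register $\rho$ starts at 0 and becomes $G_{ij}(\rho)$ when $i,j$ are announced. The letter $i$ is *true* if $\rho\in\Pi_i$ when it is announced. A history is *truthful* if all letters of player 1 in it were true. Certain letters $i$ carry a digit of $D_1$, and every letter $j$ carries a digit of $D_2$. Whenever $i$ carries a digit, the pair of digits is appended to the *current word*.

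*Lemma 4:* Suppose a one-tape Turing machine accepts or rejects each word of length $n$ over $D_1\times D_2$ in $O(2^n)$ steps. Then there is a protocol with the following properties.

(a) After a truthful history whose current word has length $n$, the number of rounds and $|\rho|$ are $O(2^n)$. Moreover, $\rho$ is at distance at least $2^{-n-1}$ from each $\Pi_i$ not containing it.

(b) Fix an infinite sequence in $D_1$. Suppose that every nonempty word whose first components form a prefix of this sequence is accepted. Then player 1 has a strategy that gives these digits in order and uses only true letters.

(c) Fix an infinite sequence in $D_2$. Player 2 has a strategy such that, after every truthful history, his digits form a prefix of this sequence and all nonempty proper prefixes of the current word are accepted.

*Proof:* Consider the table of the computation on a word of length $n$. Its rows are the configurations at times $0,\dots,2^{n+n_0}$, for a suitable constant $n_0$. An entry gives the symbol in a cell, together with the state if the head is there. Each entry below row 0 is a fixed function of three entries of the preceding row. We may assume that the word is accepted exactly when the last row has a special entry in column 0.

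A referee is a finite automaton with finitely many integer counters and two records. In one round it reads the signs of the counters and a choice of each player from a finite set. It then changes state, changes each counter by at most 1, and may erase a record or append a symbol to it. Its $n$-th cycle is as follows.

1. It receives a digit from each player and appends the pair to the first record.
2. It sets a row counter to $2^{n+n_0}$ and a column counter to 0. The entry in dispute is the special entry.
3. While the row counter is positive, player 1 names three entries of the preceding row. The referee checks that they produce the entry in dispute. In the next round player 2 selects one of them as the new entry in dispute, and the counters are updated.
4. The referee erases the second record and appends to it $n$ symbols spelled by player 1. It checks that the initial configuration on this word has the disputed entry in the current column.
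5. It passes through a state called *compare*.

A failed check leads to a state called *stop*. Counters can be copied, doubled and cleared by unit steps, so a cycle takes $O(2^n)$ rounds.

The register consists of an integer code of the state, the counters and the two records. The initial state has code 0. Code the symbols by distinct vectors $c$ of zeros and ones. A record is a real vector, erased by $z\mapsto0$ and extended by $z\mapsto(z+c)/2$. Distinct words of length $n$ give distinct vectors, with coordinates in $2^{-n}\mathbf Z$.

A letter names a state other than *stop*, a sign for each counter, and a choice. For player 2 only the choice is used. A letter of player 1 carries a digit if it names the state of item 1. The polyhedron $\Pi_i$ requires the state to be the one named, and each counter to be $\le-1$, $=0$ or $\ge1$ as named. If the named state is *compare*, it also requires the two records to be equal.

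The map $G_{ij}$ is the update prescribed for the state and signs named in $i$ and for the two choices. On each coordinate it is constant, a translation, or of the form $z\mapsto(z+c)/2$. So it does not increase distances.

Along a truthful history the register follows the referee, and no letter is true in the state *stop*. This gives the bounds in (a). A false letter either misstates an integer coordinate, or asserts the equality of two coordinates that differ by at least $2^{-n}$. This gives the distance in (a).

For (b), player 1 names the correct states, signs and entries, and spells the current word.

For (c), player 2 selects an incorrect entry whenever one is named. If the current word is rejected, the entry in dispute is incorrect at the start, and it stays so as long as the checks succeed. To pass item 4, player 1 must then spell a different word. No letter is then true in the state *compare*. So a truthful history cannot reach the next cycle. ∎

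### 4. A Theorem

*Definition:* A function $F$ on $P\times Q$ is *computable in time* $t(N)$ if a multitape Turing machine, given $N$ and a point $(p,q)$ whose coordinates are multiples of $2^{-N}$, returns a dyadic number within $2^{-N}$ of $F(p,q)$ in at most $t(N)$ steps.

*Theorem 1:* Let $F$ be a real function on $P\times Q$.

(a) If $F$ is Lipschitz, concave-convex and computable in time $O(2^{N/32})$, then it is realized by a rational game with auxiliary signals.

(b) If $F$ is realized by a rational game with auxiliary signals, then it is Lipschitz, concave-convex and computable in time $2^{O(N)}$.

*Proof of (a):* Define

$$K_1=\{(p,\eta)\in P\times[0,1]^S:\ \eta\cdot q\le F(p,q)\ \ \forall q\},$$

$$K_2=\{(q,\xi)\in Q\times[0,1]^R:\ \xi\cdot p\ge F(p,q)\ \ \forall p\}.$$

Since $F$ is Lipschitz and concave-convex, its sections have supporting linear forms with uniformly bounded coefficients. After an increasing rational affine change of $F$, which can be undone on the payoffs, these coefficients lie in $[0,1]$. So for each $(p,q)$ there are $(p,\eta)\in K_1$ and $(q,\xi)\in K_2$ with $\eta\cdot q=F(p,q)=\xi\cdot p$. It remains to construct scripts as in Lemma 3.

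*The machine.* Let $m=|R|+|S|$ and write $z=(p,\eta)\in[0,1]^m$. For $p\in[0,1]^R$, obtain $\bar p\in P$ by capping the partial sums at 1 and giving the remainder to the last coordinate. Define $\bar q$ likewise. The function

$$E(z,q)=\eta\cdot\bar q-F(\bar p,\bar q)+\|p-\bar p\|_1$$

is Lipschitz on $[0,1]^m\times[0,1]^S$. Let $\ell$ be an integer Lipschitz constant for the maximum norm. Two properties follow from the definitions.

- If $z\in K_1$, then $E(z,q)\le0$ for all $q$.
- If $(q,\xi)\in K_2$ and $\beta=(\xi,-q)$, then $E(z,q)\ge-\beta\cdot z$ for all $z$.

Expand $z$ and $q$ in base $2^{16}$, and let $D_1,D_2$ be the corresponding sets of digit vectors. A word of length $n$ defines truncations $z_n,q_n$. Consider the machine that computes $E(z_n,q_n)$ within $2^{-16n}$ and accepts if the result is at most $(\ell+1)2^{-16n}$. It takes $O(2^{n/2})$ steps, hence $O(2^n)$ steps on one tape. Take its protocol from Lemma 4.

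If $z\in K_1$, every word whose first components are the initial digits of $z$ is accepted. If $(q,\xi)\in K_2$, every accepted word whose second components are the initial digits of $q$ satisfies

$$2^{16n}\beta\cdot z_n\ge-(2\ell+2).\tag{12}$$

*The scripts.* For $z\in K_1$, player 1 follows the strategy of Lemma 4(b) for the digits of $z$. When the current word has length $n$ and the register is $\rho$, his vector is

$$a=\theta\,(\zeta,\,1,\,\rho,\,|\rho|^2),\tag{13}$$

with $\theta=2^{-7n}$ and $\zeta=2^{16n}(z-z_n)\in[0,1]^m$.

For $(q,\xi)\in K_2$, player 2 follows the strategy of Lemma 4(c) for the digits of $q$. After a truthful history with a word of length $n$ and register $\rho'$, put

$$\gamma=\min(m,\ 2^{16n}\beta\cdot z_n).$$

Since $\|\beta\|_1\le m$, a new digit $\delta\in D_1$ changes $\gamma$ into $\min(m,\,2^{16}\gamma+\beta\cdot\delta)$. By (12) and Lemma 4(c), $\gamma\ge-\gamma_0$, where $\gamma_0=2^{16}(2\ell+2+m)$. With $\kappa=4(m+\gamma_0)$, his vector is

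$$b=2^{-9n}(\beta,\,\gamma,\,0,\,0)+\kappa\,2^{-7n}(0,\,|\rho'|^2,\,-2\rho',\,1).$$

After any other history, $b=0$.

For every vector $a$ of the form (13) and every truthful history of player 2,

$$a\cdot b=\theta\,2^{-9n}(\beta\cdot\zeta+\gamma)+\theta\,\kappa\,2^{-7n}|\rho-\rho'|^2.\tag{14}$$

*The conditions of Lemma 3.* Initially $a=(z,1,0,0)$ and $a\cdot b=\beta\cdot z$, which gives (i). By Lemma 4(a), along truthful histories both vectors are $O(2^{-5n})$ and the number of rounds is $O(2^n)$. This gives (ii).

Let $\mathcal S$ consist of the following steps. The letter $i$ is arbitrary, and $a$ is given by (13) with arbitrary $\theta\ge0$, $\zeta\in[0,1]^m$ and $\rho\in\Pi_i$. The vector $a_j$ is obtained by replacing $\rho$ with $G_{ij}(\rho)$. If $i$ carries a digit $\delta$, we also replace $(\theta,\zeta)$ with $(2^{-7}\theta,\ 2^{16}\zeta-\delta)$. This set is rational and semi-algebraic, and it contains the steps of player 1.

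Compare an element of $\mathcal S$ with a step of player 2. If his history is not truthful, both scalar products vanish. Otherwise there are two cases.

Suppose $\rho'\in\Pi_i$. The same map $G_{ij}$ is applied to $\rho$ and $\rho'$, so the second term of (14) does not increase. The first term is unchanged unless $i$ carries a digit $\delta$. In that case it becomes at most

$$2^{-16}\theta\,2^{-9n}\big(\beta\cdot(2^{16}\zeta-\delta)+2^{16}\gamma+\beta\cdot\delta\big),$$

which is its former value.

Suppose $\rho'\notin\Pi_i$. Then $b_i=0$ and $|\rho-\rho'|\ge2^{-n-1}$. Therefore

$$a\cdot b\ge\theta\,2^{-9n}(-m-\gamma_0+\kappa/4)=0=a_j\cdot b_i.$$

This proves (iii), and Lemma 3 gives (a).

*Proof of (b):* Only the time bound needs proof. Write $p,q$ for priors on the enlarged type sets. Extend $V_n=nv_n$ by homogeneity, with $V_0=0$. The recursive formula of *Mertens/Zamir* [1971–1972] reads

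$$V_{n+1}(p,q)=\max_{\sum\alpha_i=p}\ \min_{\sum\beta_j=q}\ \sum_{i,j}\Big(\sum_{r,s}\alpha_i^r\beta_j^sA_{ij}^{rs}+V_n(\alpha_i,\beta_j)\Big),$$

where the $\alpha_i,\beta_j$ are nonnegative vectors. The right side is nonexpansive in $V_n$ for the uniform norm on the simplexes, and $V_n$ has Lipschitz constant $O(n)$.

Restrict all variables to multiples of $1/M$, and round the normalized posteriors and the computed values to such multiples. Each of the first $n$ iterations adds an error $O(n/M)$. So $v_n$ is obtained within $O(n/M)$, and $v$ within $O(n/M+n^{-1/2})$. Take $n$ of order $4^N$ and $M$ of order $8^N$. The number of operations is polynomial in $n$ and $M$. ∎

*Remark:* The auxiliary signals cannot be omitted. If $v$ is strictly concave in $p$ and strictly convex in $q$, then (6) and its counterpart give $v=u$, so $v$ is semi-algebraic. Hence $\exp(q)-\exp(p)$ on $[0,1]^2$, which Theorem 1 realizes, is not the limit value of a game with two types for each player.

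*Remark:* The constant $1/32$ has not been optimized, but there is an obstacle to making it arbitrary. Evaluated depth first, the recursion in (b) uses memory $O(5^N)$. If the conditions in (b) were sufficient, every real number computable in time $2^{O(N)}$ would thus be computable with memory $O(5^N)$.

### 5. Applications

#### 5.1 Numerical Values

Take $R$ and $S$ to be singletons. By Theorem 1, every real number computable in time $O(2^{N/32})$ is $\lim v_n$ for a rational game with uniform priors. This covers all real algebraic numbers, $\pi$, Euler's constant and $\zeta(3)$. By contrast, the limit value of a finite stochastic game with rational data is algebraic [*Bewley/Kohlberg*, 1976].

#### 5.2 Computation of $v$

For rational data, each $v_n$ is a rational number given by a linear program. For the limit, exponential time cannot be avoided, even for one fixed game.

*Corollary:* There is a rational game whose limit value at the uniform priors is not computable in time $O(2^{N/200})$.

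*Proof:* The diagonal argument of *Hartmanis/Stearns* [1965] gives a set $A$ of positive integers for which membership of $k$ is decidable in $O(2^{k/40})$ steps, but not in $O(2^{k/100})$ steps. The number $\sum_{k\in A}4^{-k}$ is computable in time $O(2^{N/32})$, so it is a limit value. An approximation of it within $2^{-2k-3}$ decides whether $k\in A$. ∎

#### 5.3 Infinitely Repeated Games

The infinitely repeated game has maxmin $\operatorname{Cav}_p\operatorname{Vex}_qu$ and minmax $\operatorname{Vex}_q\operatorname{Cav}_pu$ [*Aumann/Maschler*, 1995]. Where these agree, it has a value, which equals $v$. For these values the characterization is exact.

*Theorem 2:* For a real function $F$ on $P\times Q$, the following are equivalent.

(a) Some game with auxiliary signals and real payoffs has, when infinitely repeated, the value $F(p,q)$ at every $(p\otimes e,q\otimes e')$.

(b) $F$ is Lipschitz, concave-convex and semi-algebraic.

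*Proof:* Assume (a). Then $F$ is Lipschitz and concave-convex, since $v$ is. The operators Cav and Vex preserve semi-algebraicity, by the theorems of Carathéodory and Tarski–Seidenberg. This gives (b).

Assume (b). Normalize $F$ and define $K_1,K_2$ as in section 4. The set $K_1$ is semi-algebraic. Apply Lemma 2 with $X=\mathbf R^R$, $Y=\mathbf R^S$, $k=1$ and $\mathcal A=K_1\cup\{0\}$. Use plans with a single node, whose exit claim is $(p;\eta)\in K_1$ or $(q;\xi)\in K_2$ and whose other data are zero. Compatibility holds because $\eta\cdot q\le F(p,q)\le\xi\cdot p$.

The resulting game realizes $F$, and $u$ is convex in the second variable. So is $\operatorname{Cav}_pu$, as a supremum of convex functions. Hence the maxmin and the minmax both equal $\operatorname{Cav}_pu$. ∎

### 6. An Example

Let $|R|=|S|=2$ and identify $P$ and $Q$ with $[0,1]$. Let $\varphi(x)$ be the integral of the Cantor function from 0 to $x$. Then $\varphi$ is convex and Lipschitz, and

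$$\varphi(x)=\begin{cases}\varphi(3x)/6&\text{for }x\le1/3,\\ x/2-1/12&\text{for }1/3\le x\le2/3,\\ x/2-1/12+\varphi(3x-2)/6&\text{for }x\ge2/3.\end{cases}$$

Iterating $N$ times gives $\varphi(x)$ within $6^{-N}$, so $\varphi$ is computable in polynomial time. By Theorem 1, a rational game realizes

$$F(p,q)=\varphi(q)-\varphi(p).$$

In this game every $v_n$ is bilinear on finitely many products of polyhedra. The function $F$ is bilinear on each product of two intervals complementary to the Cantor set, and these rectangles have total area 1. However, the set of points near which $F(\cdot,q)$ is not affine is exactly the Cantor set.

A subset of the line definable in an o-minimal structure is a finite union of points and intervals. So the limit value of this game is definable in no o-minimal expansion of the real field, the setting used for stochastic games by *Bolte/Gaubert/Vigeral* [2015]. By Theorem 2, every game realizing $F$ has a prior $(p\otimes e,q\otimes e')$ at which its infinite repetition has no value.

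### References

- *Ashkenazi-Golan, G., E. Solan, and A. Zseleva*: Characterizing the Value Functions of Polynomial Games. arXiv:1910.06798, 2019.
- *Aumann, R.J., and S. Hart*: Bi-Convexity and Bi-Martingales. Israel Journal of Mathematics 54, 1986, 159–180.
- *Aumann, R.J., and M. Maschler*, with the collaboration of R.E. Stearns: Repeated Games with Incomplete Information. MIT Press, Cambridge, Mass., 1995.
- *Bewley, T., and E. Kohlberg*: The Asymptotic Theory of Stochastic Games. Mathematics of Operations Research 1, 1976, 197–208.
- *Bochnak, J., M. Coste, and M.-F. Roy*: Real Algebraic Geometry. Springer, Berlin, 1998.
- *Bolte, J., S. Gaubert, and G. Vigeral*: Definable Zero-Sum Stochastic Games. Mathematics of Operations Research 40, 2015, 171–191.
- *Chandra, A.K., D.C. Kozen, and L.J. Stockmeyer*: Alternation. Journal of the ACM 28, 1981, 114–133.
- *De Meyer, B.*: Repeated Games, Duality and the Central Limit Theorem. Mathematics of Operations Research 21, 1996, 237–251.
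- *Hartmanis, J., and R.E. Stearns*: On the Computational Complexity of Algorithms. Transactions of the American Mathematical Society 117, 1965, 285–306.
- *Hironaka, H.*: Resolution of Singularities of an Algebraic Variety over a Field of Characteristic Zero. Annals of Mathematics 79, 1964, 109–326.
- *Mertens, J.F., and S. Zamir*: The Value of Two-Person Zero-Sum Repeated Games with Lack of Information on Both Sides. International Journal of Game Theory 1, 1971–1972, 39–64.
- *Mertens, J.F., and S. Zamir*: Incomplete Information Games with Transcendental Values. Mathematics of Operations Research 6, 1981, 313–318.
- *Moore, C.*: Generalized Shifts: Unpredictability and Undecidability in Dynamical Systems. Nonlinearity 4, 1991, 199–230.
- *Ponssard, J.-P., and S. Sorin*: The LP Formulation of Finite Zero-Sum Games with Incomplete Information. International Journal of Game Theory 9, 1980, 99–105.
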